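# EIGENVALUE ESTIMATION FOR ROUGH LONGITUDINAL DATA: THE GAUSSIAN MINIMAX EXPONENT DEPENDS ON THE NUMBER OF VISITS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A random function $X$ on $[0,1]^d$ is measured with error, on each of $n$ subjects, at a fixed number $m\ge2$ of independent uniform times. We estimate a well separated eigenvalue of its covariance. We assume bounded fourth moments and a covariance function of Besov or Hölder regularity $\gamma>0$, but no regularity of the mean. If $X$ is Gaussian, the rate $n^{-1/2}$ is uniformly attainable if and only if $\gamma\ge d/(2m)$. Below this threshold the minimax absolute error is $n^{-(m+2)\gamma/(4\gamma+d)+o(1)}$. Without the Gaussian assumption, the threshold is $d/4$ and the rate below it is $n^{-4\gamma/(4\gamma+d)}$, for every fixed $m$. When the process and the errors are Gaussian and $d/(2m)\le\gamma<d/4$, no estimator attaining the rate $n^{-1/2}$ uniformly is semiparametrically efficient at any interior point of the model.

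**Key words and phrases:** Cumulants, longitudinal data, minimax rate, principal components, semiparametric efficiency, wavelet projection.

## 1. Introduction

A longitudinal study provides a few noisy values from each of many random curves. No single curve can be reconstructed, so principal components analysis (PCA) has to pool the subjects. Pooling works when nearby times behave alike, and the theory therefore rests on smoothness.

The eigenvalues are the variances of the random effects, and they determine which components matter. Hall, Müller and Wang (2006) proved that two visits per subject suffice to estimate them at the rate $n^{-1/2}$, provided the curves have two derivatives. Nguyen (2009) used wavelets to remove the conditions on derivatives. With PCA as the motivation, he obtained rates for the mean and covariance functions, allowing the covariance any positive regularity. Those rates are slower than $n^{-1/2}$. This leaves open how well the eigenvalues can be estimated at low regularity, and whether the answer depends on the number of visits, on the unknown mean, or on Gaussianity.

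### 1.1. Considered problem

We observe
$$Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m,\tag{1.1}$$
where $m\ge2$ is fixed and the times are uniform on $[0,1]^d$. Fourth moments are bounded, and the covariance function $\omega$ has regularity $\gamma$. The target is an eigenvalue separated from its neighbours. We prove that its minimax absolute error has the following order.

| Process | Order $n^{-1/2}$ if and only if | Order below the threshold |
|---|---|---|
| Gaussian | $\gamma\ge d/(2m)$ | $n^{-(m+2)\gamma/(4\gamma+d)+o(1)}$ |
| General | $\gamma\ge d/4$ | $n^{-4\gamma/(4\gamma+d)}$ |

For a Gaussian process, visits can thus replace smoothness. However small $\gamma$ is, finitely many visits give the parametric rate. For instance, if $d=1$ and $\gamma=1/8$, the exponents for two, three and four visits are $1/3$, $5/12$ and $1/2$. Over general processes the exponent stays at $1/3$.

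Yao, Müller and Wang (2005) and Li and Hsing (2010) studied PCA for smooth longitudinal data. Zhou, Wei and Yao (2025) treated eigenvalues of growing index with twice differentiable eigenfunctions. Yan and Yao (2026) found minimax rates for covariances, eigenfunctions and principal subspaces. In these results a bounded $m\ge2$ affects only the constants. Minimax bounds for eigenvalues are given by Bourarach, Picard, Rivoirard and Roche (2026) and by Holzmann and Wilk (2026), for a common grid whose size must grow. We know of no earlier determination of the thresholds or exponents above.

### 1.2. Discussion

- The threshold $d/4$ and the exponent $4\gamma/(4\gamma+d)$ are familiar from integral functionals of a density (Bickel and Ritov (1988), Birgé and Massart (1995)). Estimating an expansion term by term, at several resolutions, follows Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). Kong and Valiant (2017) estimate powers of a covariance by products over independent observations.

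- The Gaussian improvement comes from identities such as
$$\operatorname{cum}\big(Y_{i1}f(T_{i1}),\,Y_{i2}^2,\,Y_{i3}g(T_{i3})\big)=2\langle f,\omega^2g\rangle,$$
where $\omega^2$ is the square of the covariance operator. The middle visit composes $\omega$ with itself, with no smoothing bias.

- The Gaussian lower bound is the main difficulty. It must defeat all statistics that combine visits within a subject with nearby visits of different subjects. We superpose perturbations at many resolutions, with the signed multiplicities of Smolyak's (1963) quadrature formula, in the form given by Wasilkowski and Woźniakowski (1995). The argument also uses moment matching (Lepski, Nemirovski and Spokoiny (1999)) and the counting of close design points (Robins, Tchetgen Tchetgen, Li and van der Vaart (2009)).

Below the Gaussian threshold our bounds determine the exponent, but leave a possible factor $n^{o(1)}$. The constants depend on $m$, and the estimator uses the parameters of the class.

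Section 2 describes the model. Section 3 gives the estimator and the minimax bounds. Section 4 considers an unknown design density and efficiency. The proofs are in Section 5.

## 2. Model and PCA Method

In (1.1), the $X_i$ are copies of a jointly measurable process $X$ on $\mathcal I=[0,1]^d$. The $T_{ij}$ are uniform on $\mathcal I$. The errors are identically distributed, with mean zero and unknown variance $\sigma^2$. All these variables are independent. For a constant $L\ge1$ we assume
$$\sup_tEX(t)^4\le L,\qquad E\epsilon_{11}^4\le L.\tag{2.1}$$

We write $\omega$ for both the covariance function and its operator on $L_2(\mathcal I)$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with eigenfunctions $\eta_j$. The symbol $\|\cdot\|$ denotes the $L_2$ norm of a function or the operator norm. Fix $r\ge1$ and $\kappa>0$, put $\lambda_0=\infty$, and assume
$$\min(\lambda_{r-1}-\lambda_r,\ \lambda_r-\lambda_{r+1})\ge\kappa.\tag{2.2}$$

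### 2.1. Regularity classes

Let $(e_k)$ be the orthonormal basis of piecewise polynomial wavelets on dyadic cubes (Alpert (1993)), of degree at least $\gamma$ in each variable and ordered by resolution. Let $P_K$ be the projection on $V_K=\operatorname{span}(e_1,\dots,e_K)$, and put $Q_K=I-P_K$ and $\beta=\gamma/d$. Our regularity condition is
$$|\omega|_\gamma:=\sup_{K\ge1}K^\beta\|Q_K\omega\|\le L.\tag{2.3}$$
By the usual approximation inequality, $|\omega|_\gamma\le C\|\omega\|_{B^\gamma_{2,\infty}}\le C'\|\omega\|_{C^\gamma}$.

Let $\mathcal P(\gamma)$ be the set of laws satisfying (2.1)–(2.3). Let $\mathcal G(\gamma)$ be the subset where $X$ is Gaussian; the errors need not be. For a class $\mathcal C$, put
$$R_{n,m}(\mathcal C)=\inf_{\hat\lambda}\sup_{\mathcal C}E|\hat\lambda-\lambda_r|.$$
Constants $c,C>0$ may depend on $m,d,\gamma,r,\kappa,L$ and the basis. Throughout, $n$ is sufficiently large.

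### 2.2. Reduction of PCA to a finite matrix

Take $P=P_{K_0}$ and $Q=Q_{K_0}$, with $K_0$ so large that $\|Q\omega\|<\kappa$. For $z\ge\kappa$, define the operators
$$A_k=P\omega(Q\omega)^{k-1}P,\qquad M(z)=\sum_{k\ge1}z^{1-k}A_k$$
on $V_{K_0}$. Then $M(z)-z$ is a Schur complement of $\omega-z$. Hence $\omega-z$ is congruent to the direct sum of $M(z)-z$ and the negative definite operator $Q\omega Q-z$ on the range of $Q$. Counting positive and zero eigenvalues gives
$$\lambda_r=\lambda_r\big(M(\lambda_r)\big),\tag{2.4}$$
where $\lambda_r(M)$ is the $r$th largest eigenvalue of $M$. We estimate the $A_k$ and then solve this equation.

## 3. Estimation of an Eigenvalue

Put $q=m$ for the class $\mathcal G(\gamma)$ and $q=2$ for the class $\mathcal P(\gamma)$. Define
$$\rho_q=n^{-\min\left\{\frac12,\ \frac{(q+2)\gamma}{4\gamma+d}\right\}}.$$
The minimum equals $1/2$ exactly when $\gamma\ge d/(2q)$.

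### 3.1. Projection estimation with cumulants

**Lemma 3.1.** *Let $1\le a\le q-1$. From any group of at least $cn$ subjects one can construct a bilinear form $\hat\Omega_a$ such that, for all $f,g\in L_2$,*
$$E\hat\Omega_a(f,g)=\langle f,\omega^ag\rangle,\qquad \operatorname{Var}\hat\Omega_a(f,g)\le Cn^{-1}\|f\|^2\|g\|^2.$$

Call an operator
$$W=\omega^{a_1}P_{J_1}\omega^{a_2}\cdots P_{J_{p-1}}\omega^{a_p},\qquad 1\le a_i\le q-1,$$
a *chain*. Using disjoint groups of subjects of equal size for its $p$ factors, set
$$\hat W(f,g)=\sum_{k_1\le J_1,\dots,k_{p-1}\le J_{p-1}}\hat\Omega_{a_1}(f,e_{k_1})\,\hat\Omega_{a_2}(e_{k_1},e_{k_2})\cdots\hat\Omega_{a_p}(e_{k_{p-1}},g).$$

**Lemma 3.2.** *For fixed $p$,*
$$E\big(\hat W(f,g)-\langle f,Wg\rangle\big)^2\le\frac Cn\prod_{i<p}\Big(1+\frac{J_i}n\Big)\|f\|^2\|g\|^2.$$

Now let $\rho=\rho_q$ and $\bar\beta=\min\{\beta,1/(2q)\}$, and choose
$$K_0=\lceil\rho^{-1/2}\rceil,\quad K_1=\lceil n^2\rho^2\rceil,\quad K_2=\lceil n^{3/2}\rho\rceil,\quad k_0=\lceil2/\bar\beta\rceil.$$
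Note that $K_0\le n\le\min(K_1,K_2)$.

For $k\le k_0$, substitute $Q=(P_n-P)+Q_n$ in $\omega(Q\omega)^{k-1}$ and expand. Treat each resulting product according to the number $h$ of its factors $Q_n$.

1. If $h\le q-2$, keep it.
2. If $h=q-1$, replace the first $Q_n$ by $P_{K_1}-P_n$.
3. If $h=q$, replace the first two by $P_{K_2}-P_n$.
4. If $h\ge q+1$, discard it.

Each surviving product has at most $q-2$ factors $Q_n$. Writing these as $I-P_n$ turns it into a signed sum of chains. Estimate each chain as above, add, and symmetrize. This gives an estimator $\hat A_k$ on $V_{K_0}$.

Put $\hat M(z)=\sum_{k\le k_0}z^{1-k}\hat A_k$. The estimator $\hat\lambda_r$ is the smallest minimizer of $|\lambda_r(\hat M(z))-z|$ over $[\kappa,L]$.

### 3.2. Performance of the estimator: upper bound

**Theorem 3.1.** *For fixed $m\ge2$ and $\gamma>0$, the estimators constructed with $q=m$ and $q=2$ satisfy, respectively,*
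$$\sup_{\mathcal G(\gamma)}E|\hat\lambda_r-\lambda_r|\le C\rho_m,\qquad \sup_{\mathcal P(\gamma)}E|\hat\lambda_r-\lambda_r|\le C\rho_2.$$

**Comment 3.1.** The mean is only bounded and measurable, and it is never estimated. Below the threshold, the rate comes from rule 2. That rule balances the bias $K_1^{-2\beta}n^{-(q-2)\beta}$ against the standard deviation $K_1^{1/2}/n$.

### 3.3. Lower bounds

In this subsection $L$ is larger than a constant depending on $m,d,\gamma,r,\kappa$ and the basis.

**Theorem 3.2** (Gaussian case). *For fixed $m\ge2$, $R_{n,m}(\mathcal G(\gamma))\ge cn^{-1/2}$. If $\gamma<d/(2m)$, then for every $\delta_0>0$,*
$$\liminf_{n\to\infty}\ n^{\frac{(m+2)\gamma}{4\gamma+d}+\delta_0}\,R_{n,m}(\mathcal G(\gamma))>0.$$

**Theorem 3.3** (General case). *For fixed $m\ge2$, $R_{n,m}(\mathcal P(\gamma))\ge c\rho_2$.*

**Corollary 3.1.** *For fixed $m\ge2$,*
$$\lim_{n\to\infty}\frac{-\log R_{n,m}(\mathcal G(\gamma))}{\log n}=\min\Big\{\frac12,\frac{(m+2)\gamma}{4\gamma+d}\Big\},\qquad R_{n,m}(\mathcal P(\gamma))\asymp\rho_2.$$
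*Moreover, $R_{n,m}(\mathcal G(\gamma))\asymp n^{-1/2}$ if and only if $2m\gamma\ge d$.*

**Comment 3.2.** The lower bounds use a zero mean, standard normal errors, and covariances in a fixed Hölder ball. The corollary therefore also holds when (2.3) is replaced by a sufficiently large ball of $C^\gamma$ or $B^\gamma_{2,\infty}$. Knowing the mean and the error distribution does not change the exponents.

## 4. Estimation at the Parametric Rate

### 4.1. The unknown-design case

Above the threshold, the Gaussian gain does not require a known design.

**Theorem 4.1.** *Let the times have an unknown measurable density $\pi$, with $L^{-1}\le\pi\le L$. Let $\lambda_j$ now denote the eigenvalues of the covariance operator of $X$ in $L_2(\pi)$. Suppose that they satisfy (2.2), that (2.1) and (2.3) hold, and that $X$ is Gaussian. If $\gamma>d/(2m)$, there is an estimator with $E|\hat\lambda_r-\lambda_r|\le Cn^{-1/2}$, uniformly over these laws.*

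### 4.2. Efficiency

We return to uniform times. Let $\mathcal G_0(\gamma)$ be the part of $\mathcal G(\gamma)$ with Gaussian errors and $\sigma^2>0$. Call a law *interior* if the inequalities (2.1)–(2.3) are strict. Write $Y_i$ and $T_i$ for the vectors of responses and times of subject $i$.

**Theorem 4.2.** *Let $\gamma<d/4$, and let $\mathbb P_0$ be an interior law of $\mathcal G_0(\gamma)$. Suppose that, under $\mathbb P_0$,*
$$\tilde\lambda-\lambda_r=\frac1n\sum_{i=1}^n\varphi(Y_i,T_i)+o_P(n^{-1/2}),\tag{4.1}$$
*where $\varphi$ is centred, square integrable, and a polynomial of degree at most two in $Y_i$ for each $T_i$. Then*
$$\sqrt n\sup_{\mathcal G_0(\gamma)}E|\tilde\lambda-\lambda_r|\to\infty.$$

Given the times, every law in $\mathcal G_0(\gamma)$ is Gaussian. Its scores are therefore polynomials of degree at most two in the responses, and such polynomials form a closed subspace of $L_2(\mathbb P_0)$. A semiparametrically efficient estimator satisfies (4.1) with $\varphi$ in the closed span of the scores. Together with Theorem 3.1, this gives the following.

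**Corollary 4.1.** *Let $m\ge3$ and $d/(2m)\le\gamma<d/4$. There are estimators with risk $O(n^{-1/2})$ uniformly over $\mathcal G_0(\gamma)$. None of them is semiparametrically efficient at any interior law.*

**Comment 4.1.** Ritov and Bickel (1990) and Robins and Ritov (1997) showed that information bounds can be unattainable when nuisance functions lack regularity. Here efficiency and uniform attainment of the parametric rate conflict over an interval of positive regularities, and the interval widens with the number of visits.

## 5. Proofs

### 5.1. Upper bound

**Proof of Lemma 3.1.** Use $a+1\le m$ visits of one subject, and omit the subject index. Put
$$Z_1=Y_1f(T_1),\qquad Z_j=Y_j^2\quad(2\le j\le a),\qquad Z_{a+1}=Y_{a+1}g(T_{a+1}).$$
Their joint cumulant is
$$\sum_{\mathcal B}(-1)^{|\mathcal B|-1}(|\mathcal B|-1)!\prod_{B\in\mathcal B}E\prod_{j\in B}Z_j,\tag{5.1}$$
where $\mathcal B$ runs over the partitions of $\{1,\dots,a+1\}$.

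Given $X$, the $Z_j$ are independent. No $Z_j$ is repeated inside an expectation in (5.1), so each may be replaced by its conditional mean. These means are $\langle f,X\rangle$, $\|X\|^2+\sigma^2$ and $\langle g,X\rangle$.

For $a=1$, the cumulant is thus $\langle f,\omega g\rangle$, whatever the law of $X$. For Gaussian $X$ and small $z$, diagonalizing $\omega$ gives
$$\log Ee^{\langle u,X\rangle+z\|X\|^2/2}=\tfrac12\langle u,\omega(I-z\omega)^{-1}u\rangle+\text{terms affine in }u.$$
Differentiate at zero in the directions $f$ and $g$, and $a-1$ times in $z$. This shows that (5.1) equals $2^{a-1}(a-1)!\,\langle f,\omega^ag\rangle$.

Divide the group into batches of $a+1$ subjects. Within a batch, estimate each term of (5.1) by evaluating its blocks on different subjects. Average over the batches and divide by $2^{a-1}(a-1)!$. The result is bilinear and unbiased.

Given the times, each product of responses has a bounded second moment. For $a=1$ this follows from (2.1). For $a>1$ it holds because $X(t)$ has bounded moments of all orders, while each error appears to a power at most four. Since $f$ and $g$ are evaluated at independent times, the variance bound follows. $\square$

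**Proof of Lemma 3.2.** Define
$$g_p=g,\quad g_{i-1}=\sum_{k\le J_{i-1}}\hat\Omega_{a_i}(e_k,g_i)e_k,\qquad f_1=f,\quad f_{i+1}=P_{J_i}\omega^{a_i}f_i.$$
The function $g_i$ is independent of the $i$th group. Lemma 3.1 therefore gives
$$E\|g_{i-1}\|^2\le C(1+J_{i-1}/n)E\|g_i\|^2.\tag{5.2}$$
The $f_i$ are deterministic, with $\|f_i\|\le C\|f\|$. Telescoping,
$$\hat W(f,g)-\langle f,Wg\rangle=\sum_{i=1}^p\big\{\hat\Omega_{a_i}(f_i,g_i)-\langle f_i,\omega^{a_i}g_i\rangle\big\}.\tag{5.3}$$
The $i$th term has second moment at most $Cn^{-1}\|f\|^2E\|g_i\|^2$. Now apply (5.2). $\square$

**Proof of Theorem 3.1.** Condition (2.3) remains true with $\bar\beta$ in place of $\beta$. We may thus assume $\beta=\bar\beta$, so that
$$n^{-(q+2)\beta}=\rho^{1+4\beta}.$$

*Estimation of $A_k$.* Consider a product $\omega R_1\omega\cdots R_{k-1}\omega$, where the $R_i$ are orthogonal projections. Suppose that $h$ of them satisfy $R_i\le Q_n$, and that one of these also satisfies $R_i\le Q_K$.

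Write this distinguished projection as its own square, and pair it with both neighbouring factors $\omega$. Pair each of the other $h-1$ projections with its neighbour on the side away from the distinguished one. No factor $\omega$ is used twice, so (2.3) bounds the norm of the product by
$$CK^{-2\beta}n^{-(h-1)\beta}.$$
Apply this once for rule 2, to each of the two successive replacements for rule 3, and with $K=n$ for rule 4. Up to constants, the three biases are at most
$$K_1^{-2\beta}n^{-(q-2)\beta}\le\rho,\qquad K_2^{-2\beta}n^{-(q-1)\beta}\le\rho^{1+2\beta},\qquad n^{-(q+2)\beta}=\rho^{1+4\beta}.$$
By Lemma 3.2, every chain is estimated with mean squared error at most
$$C\Big(\frac1n+\frac{K_1}{n^2}+\frac{K_2^2}{n^3}\Big)\|f\|^2\|g\|^2\le C\rho^2\|f\|^2\|g\|^2.$$
There are boundedly many chains. Hence, for $f,g\in V_{K_0}$,
$$E\langle f,(\hat A_k-A_k)g\rangle^2\le C\rho^2\|f\|^2\|g\|^2.\tag{5.4}$$

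*Solution of the equation.* Put $\Delta=\sum_{k\le k_0}\|\hat A_k-A_k\|_{HS}$, using the Hilbert–Schmidt norm. By (5.4), $E\Delta^2\le CK_0^2\rho^2\le C\rho$. For any fixed $c_0>0$, the event $\Delta>c_0$ thus contributes $O(\rho)$ to the risk.

For $k\ge2$ we have $\|A_k\|\le(L\rho^{\beta/2})^k$. The terms of $M(z)$ with $k>k_0$ therefore sum to $O(\rho)$. Also, if $c_0$ is small and $\Delta\le c_0$, then $\hat M$ is $1/2$-Lipschitz on $[\kappa,L]$. On this event $F(z)=\lambda_r(\hat M(z))-z$ satisfies $|F(z)-F(z')|\ge|z-z'|/2$, and so
$$|\hat\lambda_r-\lambda_r|\le4|F(\lambda_r)|.$$

Extended by zero, $M(\lambda_r)$ differs from $\omega$ by $o(1)$. Its $r$th eigenvalue is consequently separated from the others by at least $\kappa/2$. Let $v$ be a corresponding unit eigenvector, and put $\mathcal E=\hat M(\lambda_r)-M(\lambda_r)$. By (2.4) and the expansion of a simple eigenvalue,
$$|F(\lambda_r)|\le|\langle v,\mathcal Ev\rangle|+C\|\mathcal E\|^2.$$
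The first term has expectation $O(\rho)$ by (5.4), since $v$ is deterministic. So does the second, since $\|\mathcal E\|\le C(\Delta+\rho)$. $\square$

### 5.2. Preliminaries for the lower bounds

In Subsections 5.2–5.4 the mean is zero and the errors are standard normal. Fix smooth functions $\chi_0,\dots,\chi_{m+r-1}$ of unit norm with disjoint supports. Every process in these subsections includes an independent Gaussian term with covariance $4\kappa\sum_{a>m}\chi_a^{\otimes2}$, where $u^{\otimes2}=u\otimes u$. The rest of the covariance will have largest eigenvalue $2\kappa+o(1)$, and all its other eigenvalues will be $o(1)$. That largest eigenvalue is then $\lambda_r$, and (2.2) holds.

We use the method of two fuzzy hypotheses (Tsybakov (2009), Chapter 2) in the following form. Suppose that two priors give data laws at total variation distance at most $1/2$. Suppose also that, under these priors, $\lambda_r$ is within $o_P(D)$ of two deterministic numbers at distance at least $cD$. Then the minimax risk is at least $c'D$.

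*The bound $n^{-1/2}$.* Compare the Gaussian processes with covariances $2\kappa\chi_0^{\otimes2}$ and $2\kappa(1+cn^{-1/2})\chi_0^{\otimes2}$. Even if the curves are revealed, the Kullback divergence is $O(c^2)$. This gives the lower bound $cn^{-1/2}$ for both classes.

*Random patterns.* Choose a smooth $b$, supported in $(-1,1)^d$, with $\sum_{l\in\mathbb Z^d}b(t-l)^2=1$. A *pattern of resolution $K$* is
$$U_K(t)=\sum_ls_l\,b(K^{1/d}t-l),$$
where the $s_l$ are independent symmetric signs. Patterns are uniformly bounded, and $\|U_K\|_{C^\gamma}\le CK^\beta$. The function $k_K(t,t')=EU_K(t)U_K(t')$ satisfies
$$|k_K|\le1,\qquad k_K(t,t)=1,\qquad k_K(t,t')=0\ \text{ if }|t-t'|_\infty\ge2K^{-1/d}.\tag{5.5}$$
In the last case, the two values depend on disjoint sets of signs.

*Clusters.* Suppose that the priors use patterns whose smallest resolution is $K_{\min}\ge n^{1+\delta}$, with $\delta>0$. Join two subjects if they have visits at sup-norm distance less than $2K_{\min}^{-1/d}$. Call the connected components *clusters*. Given the times, the responses of different clusters are independent under each prior.

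A specified tree on $j$ subjects is present with probability at most $(C/K_{\min})^{j-1}$, as one sees by removing leaves. The probability of a cluster with at least $j$ subjects is therefore $O(n^{1-\delta(j-1)})$. Thus, with probability tending to one, all cluster sizes are below a fixed constant.

On this event, let $H^2$ be the sum over clusters of the squared Hellinger distances between the two conditional laws. Put $H^2=0$ otherwise. Squared Hellinger distance is subadditive over products, so the total variation distance between the data laws is at most
$$o(1)+(EH^2)^{1/2}.\tag{5.6}$$

### 5.3. Proof of Theorem 3.2

Let $\beta<1/(2m)$. Fix a large integer $N$, and put
$$\theta=\frac{1-2m\beta}{1+4\beta},\qquad\delta=\frac\theta N,\qquad K(j)=n^{1+\delta(j+1)},$$
$$D=n^{-\beta(m+2\theta+2m\delta)}=\rho_m\,n^{-2m\beta\delta}.$$
We take $N$ so large that $2m\beta\delta<\delta_0$ and $\sqrt nD\to\infty$. It suffices to prove a lower bound $cD$. Constants may now depend on $N$.

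**Step 1: two systems of signed multiplicities.** For a vector $x=(x_1,\dots,x_{m-1})$ of nonnegative integers with sum $|x|$, let
$$\nu(x)=(-1)^{N-|x|}\binom{m-2}{N-|x|}.$$
This is the coefficient of $z^{N-|x|}$ in $(1-z)^{m-2}$, and it vanishes if $|x|>N$.

For $S\subset\{1,\dots,m-1\}$, let $\nu_S(x_S)$ be the sum of $\nu$ over the coordinates outside $S$. Each summation multiplies the generating function by $(1-z)^{-1}$. So $\nu_S(x_S)$ is the coefficient of $z^{N-|x_S|}$ in $(1-z)^{|S|-1}$. In particular,
$$\sum_x\nu(x)=1,\qquad \nu_S(x_S)=0\quad\text{if }S\ne\emptyset\text{ and }|x_S|+|S|\le N.\tag{5.7}$$

Next, fix an integer $R\ge m$ with $2\beta R\ge1$. Inverting a Vandermonde matrix and clearing denominators gives integers $c_\ell$, $1\le\ell\le R-m+1$, such that
$$c_*:=\sum_\ell c_\ell\ell^m>0,\qquad\sum_\ell c_\ell\ell^k=0\quad(m<k\le R).\tag{5.8}$$

**Step 2: the priors.** A *path* with parameters $(x,\ell,s)$, where $s=\pm1$, is the random nonnegative definite kernel
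$$\ell\Big\{\sum_{a=1}^{m-1}w_a(u_{a-1}+u_a)^{\otimes2}+w_m(u_{m-1}+s\,u_m)^{\otimes2}\Big\}.$$
Here $u_0=\chi_0$, $u_m=\chi_m$, and $u_a=\chi_aU_{K(x_a)}$ for $0<a<m$, with independent patterns. With $x_0=x_m=0$, the weights are
$$w_a=n^{-\beta\{1+\delta(2+x_{a-1}+x_a)\}},$$
except that $w_1$ is further multiplied by $n^{-2\beta\delta(N-|x|)}\le1$. Then
$$\prod_{a=1}^mw_a=D,\qquad w_a\le n^{-\beta\delta}\max\{K(x_{a-1}),K(x_a)\}^{-\beta}.$$
Every path therefore has $C^\gamma$ norm $O(n^{-\beta\delta})$ and supremum norm $O(n^{-\beta})$.

For $\tau=\pm1$, start from $\kappa(\chi_0+\chi_m)^{\otimes2}$. For each $(x,\ell)$, add $|\nu(x)c_\ell|$ paths with $s=\tau\operatorname{sign}(\nu(x)c_\ell)$. All paths are independent, and their number does not depend on $n$. The corresponding Gaussian laws define two priors on $\mathcal G(\gamma)$.

**Step 3: separation.** Consider $\chi_0$, $\chi_m$ and the interior functions $u_a$ of all the paths. By (5.5), their Gram matrix has expectation $I$, and its entries have variance $O(1/K(0))$. Hence
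$$\lambda_r=l_\tau+O_P(n^{-1/2})=l_\tau+o_P(D),$$
where $l_\tau$ is the largest eigenvalue of the deterministic matrix of coefficients of the kernel in this family. We have $l_\tau\to2\kappa$.

Eliminate the interior coordinates by a Schur complement. As in (2.4), $l_\tau=\lambda_1(M_\tau(l_\tau))$ for a $2\times2$ matrix $M_\tau(z)$. For $z$ near $2\kappa$, its entries are $\kappa+o(1)$ and their derivatives are $o(1)$. Its diagonal does not depend on $\tau$.

The interior coordinates of one path form a tridiagonal block $B=o(1)$, which does not depend on $s$. By Cramer's rule, the path contributes
$$\frac{s\,\ell^mw_1\cdots w_m}{\det(z-B)}=s\,\ell^mD\,z^{1-m}(1+o(1))$$
to the off-diagonal entry of $M_\tau(z)$. By (5.7) and (5.8), that entry is $\kappa+\tau Dz^{1-m}(c_*+o(1))$. The derivative of the largest eigenvalue with respect to this entry tends to one. Consequently
$$l_{+1}-l_{-1}=\{2c_*(2\kappa)^{1-m}+o(1)\}D.$$

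**Step 4: cancellation of cumulants.** Fix the times and a cluster of bounded size. Given the patterns, its responses have law $N(0,\Sigma+Z)$. The matrix $\Sigma$ is the same under both priors and satisfies $I\le\Sigma\le CI$. The matrix $Z$ is the sum of the independent contributions of the paths, and $0\le Z\le Cn^{-\beta}I$. Its entries between different subjects are zero.

Say that an entry has *type $a$*, for $1\le a\le m$, if its two visits belong to one subject and lie in the supports of $\chi_{a-1}$ and $\chi_a$. For a single path, such an entry is a multiple of $u_{a-1}(t)u_a(t')$. Every other nonzero entry is a multiple of some $u_a(t)u_a(t')$. Only entries of type $m$ involve $s$.

The law of each interior $u_a$ is symmetric. So a product of entries of one path has zero expectation unless the numbers of factors of types $1,\dots,m$ all have the same parity. Its expectation can depend on $s$ only if all these numbers are odd. Hence moments and cumulants of order less than $m$ do not depend on $s$. At order $m$, the difference of the cumulants equals the difference of the moments. It vanishes unless there is exactly one entry of each type.

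Fix $k$ entries, with repetitions allowed. Let $\Lambda_k(x,s)$ be their joint cumulant for a path with parameters $(x,1,s)$. Cumulants are homogeneous and add over independent terms. The difference between the two priors in the corresponding cumulant of $Z$ is therefore
$$\Big(\sum_\ell c_\ell\ell^k\Big)\sum_x\nu(x)\{\Lambda_k(x,1)-\Lambda_k(x,-1)\}.\tag{5.9}$$
By the preceding paragraph and (5.8), this is zero for all $k\le R$ other than $k=m$.

Let $k=m$, with one entry of each type. Write $(v'_{a-1},v_a)$ for the visits of the entry of type $a$, where $v_a$ and $v'_a$ lie in the support of $\chi_a$. Put
$$S=\{a:0<a<m,\ v_a\ne v'_a\}.$$
If $S$ were empty, one subject would have $m+1$ distinct visits. Thus $S\ne\emptyset$. Since $k_K(t,t)=1$ at every resolution, (5.9) equals a bounded factor times
$$D\sum_{x_S}\nu_S(x_S)\prod_{a\in S}k_{K(x_a)}(T_{v_a},T_{v'_a}).\tag{5.10}$$
Call the choice of visits *active* if (5.10) is nonzero.

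**Step 5: counting active choices.** By (5.5) and (5.7), an active choice requires a vector $x_S$ with $N+1-|S|\le|x_S|\le N$ and
$$|T_{v_a}-T_{v'_a}|_\infty<2K(x_a)^{-1/d}\qquad(a\in S).$$
The $2|S|$ visits in this display are distinct. For given visit labels and $x_S$, its probability is thus at most
$$C\prod_{a\in S}K(x_a)^{-1}\le Cn^{-|S|-\theta}.$$
The entries of types $a$ and $a+1$ belong to the same subject whenever $a\notin S$. So a choice involves at most $|S|+1$ subjects, and there are $O(n^{|S|+1})$ possible labels. The expected number of active choices in the whole sample is therefore $O(n^{1-\theta})$.

**Step 6: distance between the data laws.** Moments are polynomials in cumulants. By Step 4, the moments of $Z$ up to order $R$ agree under the two priors if the cluster has no active choice. Otherwise they differ by $O(D)$.

Let $\phi_\Sigma$ denote the $N(0,\Sigma)$ density. The cluster has density $p_\tau=E_\tau\phi_{\Sigma+Z}$. Expand $\phi_{\Sigma+Z}$ to order $R$ in $Z$. Along the segment from $\Sigma$ to $\Sigma+Z$, all derivatives of order at most $R+1$ with respect to the covariance are bounded by $C\phi_{5\Sigma/4}$. Therefore
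$$|p_{+1}-p_{-1}|\le C\big(D\,\mathbf 1\{\text{the cluster has an active choice}\}+n^{-\beta(R+1)}\big)\phi_{5\Sigma/4}.$$
Also $p_{-1}\ge c\phi_\Sigma$, since $Z\ge0$, and $\int\phi_{5\Sigma/4}^2/\phi_\Sigma\le C$. Bound each squared Hellinger distance by $\int(p_{+1}-p_{-1})^2/p_{-1}$ and sum over the clusters. Step 5 gives
$$EH^2\le C\big(D^2n^{1-\theta}+n^{1-2\beta(R+1)}\big)\le C\big(n^{-4m\beta\delta}+n^{-2\beta}\big)\to0.$$
Together with (5.6) and Step 3, this proves the theorem. $\square$

### 5.4. Proof of Theorem 3.3

Only $\beta<1/4$ remains to be considered. Let $K=An^{2/(1+4\beta)}$, with $A$ a large constant, and put $w=K^{-\beta}$ and $u=\chi_1U_K$. For $\tau\in\{0,1\}$, take the process
$$\sqrt{2\kappa}\,\xi\chi_0+\sqrt w\,\zeta u,$$
where $\xi$ and $\zeta$ are symmetric signs with $E\xi\zeta=\tau\sqrt w$. Its covariance is
$$2\kappa\chi_0^{\otimes2}+\tau\sqrt{2\kappa}\,w(\chi_0\otimes u+u\otimes\chi_0)+wu^{\otimes2}.$$
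This kernel has bounded $C^\gamma$ norm. Since $\|u\|\to1$ in probability, a $2\times2$ calculation gives $\lambda_r=2\kappa+\tau w^2(1+o_P(1))$.

Given the times and $u$, one subject has density $p_0+\tau p_1$, where
$$p_1(y)=\frac{\sqrt w}4\sum_{\xi,\zeta=\pm1}\xi\zeta\,\phi_\Sigma\big(y-\sqrt{2\kappa}\,\xi\chi_0(T)-\sqrt w\,\zeta u(T)\big).$$
Here $\Sigma$ accounts for the errors and the fixed Gaussian term. The function $p_0$ is even in $u$, and $p_1$ is odd. Moreover,
$$ce^{-C|y|}\phi_\Sigma\le p_0\le Ce^{C|y|}\phi_\Sigma,\qquad|p_1|\le Cwe^{C|y|}\phi_\Sigma.$$

Multiply these densities over a cluster and average over $u$. Terms with an odd number of factors $p_1$ disappear. Thus a cluster with one subject has the same law under both priors. Any other cluster of bounded size has squared Hellinger distance $O(w^4)$.

The expected number of these other clusters is $O(n^2/K)$. Hence $EH^2\le Cw^4n^2/K=CA^{-1-4\beta}$. For large $A$, (5.6) gives the lower bound $cw^2\asymp\rho_2$. $\square$

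### 5.5. Proof of Theorem 4.1

Work in $L_2(\pi)$, and use only dimensions $K$ that complete a resolution level. Let $P_K$ now be the orthogonal projection on $V_K$ in this space. Equivalence of the norms gives $\|Q_K\omega\|\le CK^{-\beta}$. Lemma 3.1 is unchanged.

Choose $0<\delta<3/4$ with $(1-\delta)m\beta\ge1/2$. Take $\rho=n^{-1/2}$, $K_0\asymp n^{1/4}$ and $K_*\asymp n^{1-\delta}$. In the construction of Subsection 3.1, split $Q$ at $K_*$ instead of $n$, and discard every product with $h\ge m-1$. The bias is $O(K_*^{-m\beta})=O(\rho)$. The remaining chains involve only $P_{K_0}$ and $P_{K_*}$, which are unknown.

Reserve half of the subjects. For $K\in\{K_0,K_*\}$, orthonormalize $V_K$, cube by cube, for the empirical law of their first visit times. By Bernstein's inequality, with probability $1-O(1/n)$ the resulting basis $(\hat e_k)$ has an $L_2(\pi)$ Gram matrix within $n^{-\delta/4}$ of $I$. Condition on such a realization.

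The operator $\Pi_K=\sum_k\hat e_k\otimes\hat e_k$ satisfies $\|\Pi_K-P_K\|\le n^{-\delta/4}$. By localization, $\sum_k\hat e_k(t)^2\le CK$, and $\Pi_K$ is uniformly bounded on $L_\infty$. With $j=\lceil2/\delta\rceil$,
$$P_K-\{I-(I-\Pi_K)^j\}=(P_K-\Pi_K)^j$$
has norm at most $\rho$. Replace each projection in a chain by the polynomial in braces. We obtain boundedly many chains with links $\Pi_K$ and powers $0\le a_i\le m-1$, where $a_1\ge1$.

Estimate these as before, using $(\hat e_k)$ and taking $\hat\Omega_0(f,g)$ to be the group average of $f(T_{i1})g(T_{i1})$. For $a_i=0$, inequality (5.2) follows from $\sum_k\hat e_k^2\le CK$. The corresponding term of (5.3) has second moment at most $Cn^{-1}\|f_i\|_\infty^2E\|g_i\|^2$. Here $\|f_i\|_\infty\le C\|f\|$, because $a_1\ge1$ and $\omega$ maps $L_2$ boundedly into $L_\infty$. Thus (5.4) holds for the estimated bilinear forms.

Finally, compute the eigenvalues of the form $\hat M(z)$ relative to the empirical inner product on $V_{K_0}$, obtained from the unreserved subjects. In an $L_2(\pi)$-orthonormal basis, this inner product has a matrix $G$ with $E\|G-I\|_{HS}^2\le CK_0^2/n\le C\rho$.

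Repeat the last part of the proof of Theorem 3.1 with $G^{-1/2}\hat M(z)G^{-1/2}$, including $\|G-I\|_{HS}$ in $\Delta$. The only new first-order term is $-\lambda_r\langle v,(G-I)v\rangle$. The identity $\lambda_rv=M(\lambda_r)v$ shows that $v=P\omega f$ for some $f$ with $\|f\|\le C$. Since $P$ is bounded on $L_\infty$, we have $\|v\|_\infty\le C$. The new term therefore has mean absolute value $O(n^{-1/2})$. $\square$

### 5.6. Proof of Theorem 4.2

Fix $a>0$ and put $\alpha^2=an^{-1/2}$. Let $\xi_i=\lambda_r^{-1/2}\langle X_i-EX,\eta_r\rangle$, and let $U$ be an independent pattern of resolution $n$. Starting from data with law $\mathbb P_0$, replace $Y_{ij}$ by $Y_{ij}+\alpha V_{ij}$ in one of two ways:

- (A) $V_{ij}=\xi_iU(T_{ij})$, which replaces $X$ by $X+\alpha\xi U$;
- (B) the $V_{ij}$ are independent standard normal variables, which increases $\sigma^2$ by $\alpha^2$.

*The alternatives and their eigenvalues.* In (A), the covariance changes by
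$$\alpha\sqrt{\lambda_r}(\eta_r\otimes U+U\otimes\eta_r)+\alpha^2U^{\otimes2}.$$
We have $\|Q_K\eta_r\|\le CK^{-\beta}$ and $\|Q_KU\|\le Cn^\beta K^{-\beta}$. The seminorm $|\cdot|_\gamma$ of the change is thus $O(\alpha n^\beta)=o(1)$. Since $\mathbb P_0$ is interior, both alternatives lie in $\mathcal G_0(\gamma)$, for every realization of $U$.

Under (B), $\lambda_r$ is unchanged. Under (A), the nonzero eigenvalues are those of the Gram matrix of the functions $\sqrt{\lambda_k}\eta_k+\alpha\mathbf 1\{k=r\}U$. Its cross terms have norm $O_P(\alpha n^{-1/2})$, because $E\langle U,\omega U\rangle\le C/n$ by (5.5). Also $\|U\|\to1$ in probability. Hence
$$\lambda_r^{(A)}=\lambda_r+an^{-1/2}+o_P(n^{-1/2}).\tag{5.11}$$

*Contiguity.* Alternative (B) is a local change of a Gaussian variance, so it is contiguous to $\mathbb P_0^n$.

For (A), condition on the original curves and the times. The responses are shifted by $\sum_ls_lv_l$, where $v_l=(\alpha\xi_ib(n^{1/d}T_{ij}-l))_{i,j}$. The Gram matrix $\Gamma$ of the $v_l$ has at most $3^d$ nonzero entries in each row. With an independent copy $s'$ of the signs, one plus the conditional chi-square divergence equals
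$$Ee^{s^\top\Gamma s'/\sigma^2}\le Ee^{|\Gamma s|^2/(2\sigma^4)}\le e^{C\|\Gamma\|_{HS}^2}.$$
Moreover,
$$E\|\Gamma\|_{HS}^2=\alpha^4E\sum_{i,j,i',j'}\xi_i^2\xi_{i'}^2\,k_n(T_{ij},T_{i'j'})^2\le Ca^2.$$
The conditional divergence is thus bounded in probability. So the mixture (A) is also contiguous, and the remainder in (4.1) is negligible under both alternatives.

*The limit laws.* Given the times, the responses are Gaussian with bounded mean and covariance between $\sigma^2I$ and $CI$. The coefficients of $\varphi$ are therefore square integrable functions of the times. If $B(T_i)$ is the matrix of its quadratic part, then
$$\varphi(Y_i+\alpha V_i,T_i)-\varphi(Y_i,T_i)=\alpha\nabla\varphi(Y_i,T_i)^\top V_i+\alpha^2V_i^\top B(T_i)V_i.$$

Given all the times, terms from different subjects are independent under (B). Under (A), they are independent unless the subjects have visits within $2n^{-1/d}$ of each other. Given its own times, a subject has a bounded expected number of such neighbours. Using $2|xy|\le x^2+y^2$, we see that both
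$$\sum_i\nabla\varphi(Y_i,T_i)^\top V_i\qquad\text{and}\qquad\sum_iV_i^\top B(T_i)V_i$$
have expected conditional variance $O(n)$.

The first sum has conditional mean zero. In the second, the conditional means of the terms are i.i.d. with bounded variance. Their expectation tends to $b_0=E\operatorname{tr}B(T_1)$ under either alternative; for (A), use (5.5) and dominated convergence.

It follows that $\sqrt n(\tilde\lambda-\lambda_r(\mathbb P_0))$ has the same limit law under (A) and (B), namely that of $W\sim N(ab_0,E\varphi^2)$. By (5.11) and Fatou's lemma,
$$\liminf_n\sqrt n\sup_{\mathcal G_0(\gamma)}E|\tilde\lambda-\lambda_r|\ge\frac{E|W|+E|W-a|}2\ge\frac a2.$$
Since $a$ is arbitrary, the theorem follows. $\square$
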